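\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lmax}{\overline\lambda}
\newcommand{\lmin}{\underline\lambda}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Optimal Joint Estimation of Inverse Covariances with\\
Mutual Linear Structure from Any Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of $K$ Gaussian inverse covariances of size $p\times p$ that span an unknown $r$ dimensional subspace, given $n$ samples per group. Soloveychik and Wiesel stated an error bound for their nuclear norm estimator, JICE, when $n\ge p$, and conjectured that this condition can be relaxed. We show that their bound fails for JICE itself, but holds for every $n\ge1$, in a stronger form, once one convex term is added to the target. Under regularity conditions, a refinement of the new program reaches the Cram\'er--Rao bound up to a factor $1+O(n^{-1/4})$, uniformly in $p$. Finally, we prove that for inverse covariances with eigenvalues at most $L$ the minimax mean squared error is of order $L^2\min\{r(K+p^2)/n,\,Kp\}$ for all $n,p,K$ and $r$, with no logarithmic factor and no dependence on the condition number.
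\end{abstract}

\section{Introduction}
Inverse covariance (concentration) matrices often have to be estimated from fewer samples than variables. This is possible only with structural information. When the structure is not known, it can sometimes be learned from many heterogeneous groups of measurements that share it. Most work in this direction concerns a common sparsity pattern \cite{guo,danaher,bhowal}.

Soloveychik and Wiesel \cite{SW} proposed a basis-free model, in which the $K$ concentration matrices span an unknown subspace of dimension $r$. The analogous model for covariances appears in \cite{SW2}. Their Joint Inverse Covariance Estimation (JICE) algorithm penalizes the likelihood by $\tau$ times the nuclear norm of the matrix $Y$ of vectorized concentrations. In the notation of Section~\ref{sec:model}, their Theorem~1 states that if $n\ge p$ and $\tau\ge\norm{S-Q}_2$, then with high probability
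\begin{equation}\label{old}
\norm{\widehat Y_{\rm JICE}-Y}_F\le
\frac{4\sqrt{2r}\,\lmax^2\tau}{c_2\big(1-\sqrt{(p-1)/n}\big)^4},
\end{equation}
where $c_2$ does not depend on $K,p,n,r$. For $n\ge2p$ this gives a squared error of order $\kappa^2\lmax^2r(K+p^2)/n$, with $\kappa$ the condition number. That exceeds the explicit lower bound of \cite{SW} by a factor of order $\kappa^4$. The paper leaves open the relaxation of $n\ge p$ and the derivation of tight guarantees. We know of no later improvement for this model.

Rates of the form ``rank times dimension over sample size'' are well understood for quadratic losses \cite{NW,KLT}. Shared subspaces have been studied in multi-task learning \cite{BKF,CCK} and under additive noise \cite{agterberg}. The present problem has two additional difficulties: the sample covariances cannot be inverted when $n<p$, and the log-determinant loses its curvature at large eigenvalues. Guarantees free of the condition number are known for learning sparse Gaussian graphs \cite{MVL,KKMM}. One-sample guarantees in terms of model complexity are known for Ising models with bounded interactions \cite{DDDK}. These results do not cover the model of \cite{SW}.

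We address both open questions. Theorem~\ref{th:convex} gives a convex program that satisfies (\ref{old}) with the denominator deleted, deterministically and for every $n\ge1$. Theorem~\ref{th:counter} shows that some change to JICE is necessary, since JICE can violate (\ref{old}) by a factor of order $\sqrt p$. Theorem~\ref{th:crb} reaches the Cram\'er--Rao bound, including its constant, with a number of samples per group that does not depend on $p$. Theorems~\ref{th:lower} and~\ref{th:free} determine the minimax error up to absolute constants for all parameter values and all condition numbers. The estimator of Theorem~\ref{th:free} is the only one for which we have no efficient implementation.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:alg} treats the convex algorithms, and Section~\ref{sec:ill} removes the condition number. All proofs are collected in the appendices.

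We identify the space of symmetric $p\times p$ matrices isometrically with $\R^l$, $l=p(p+1)/2$. A $K$-tuple of such matrices is then an $l\times K$ matrix. This is equivalent to the full vectorization used in the proof in \cite{SW}. The Frobenius, spectral and nuclear norms are $\norm\cdot_F$, $\norm\cdot_2$ and $\norm\cdot_*$, the trace inner product is $\ip\cdot\cdot$, and $\dagger$ marks the pseudo-inverse. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order. The orthogonal projector onto a subspace $\cL$ is $P_\cL$, and $P_\cL^\perp=I-P_\cL$. The matrix $M\wedge L$ is obtained from a symmetric $M$ by replacing each eigenvalue $\lambda$ with $\min\{\lambda,L\}$; on a tuple this is done to every member. Unless stated otherwise, $c,C,C',C_0,C_1,\dots$ are positive absolute constants, and $c,C$ may change from line to line.

\section{Problem Formulation and Examples}\label{sec:model}
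We observe independent vectors
\[
x_k^i\sim\mathcal N(0,Q_k),\qquad i=1,\dots,n,\quad k=1,\dots,K,
\]
in $\R^p$. Put $T_k=Q_k^{-1}\succ0$ and $S_k=\frac1n\sum_ix_k^i(x_k^i)^T$, and form the $l\times K$ matrices
\[
Y=[T_1,\dots,T_K],\qquad Q=[Q_1,\dots,Q_K],\qquad S=[S_1,\dots,S_K].
\]
The structural assumption is $\rank Y\le r$, where $1\le r\le\min\{K,l\}$. We write
\[
\lmax=\max_k\lambda_1(T_k),\qquad\lmin=\min_k\lambda_p(T_k),\qquad\kappa=\lmax/\lmin .
\]

Our bounds are easiest to read after division by $\lmax^2Kp$, the largest possible value of $\norm Y_F^2$. For $K\ge l$ the normalized squared error turns out to be $O(r/(np))$. Two examples show why the range $n<p$ matters.
\begin{itemize}
\item \textbf{Banded in an unknown basis}: If all $T_k$ are $b$-banded in a common basis, then $r\le(b+1)p$. The normalized error is small once $n\gg b+1$.
\item \textbf{Fields on an unknown network}: If $T_k=\alpha_kI+\beta_kW$ for an unknown graph Laplacian $W$, then $r\le2$. One sample per group gives normalized error $O(1/p)$. Such models are badly conditioned when $\alpha_k$ is small.
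\end{itemize}

\section{Lower Performance Bounds}\label{sec:lower}
We first recall the Cram\'er--Rao bound ($\mathbf{CRB}$) for unbiased estimators \cite{SW}, written in the constrained form of \cite{SN}. Let $Y$ have rank exactly $r$, column space $\mathcal U$ and row space $\mathcal V$. On $l\times K$ matrices define the operators
\begin{equation}\label{ops}
\cP X=X-P_{\mathcal U}^\perp XP_{\mathcal V}^\perp,\qquad
\cH X=[Q_1X_1Q_1,\dots,Q_KX_KQ_K],\qquad
\cC=(\cP\cH\cP)^\dagger .
\end{equation}
Here $\cP$ projects onto the tangent space of the rank $r$ matrices, and $\frac n2\cH$ is the Fisher information. Thus $\mathbf{CRB}=\frac2n\cC$ and
\begin{equation}\label{crb}
\frac{2\lmin^2}n\,r(K+l-r)\le\Tr(\mathbf{CRB})\le\frac{2\lmax^2}n\,r(K+l-r).
\end{equation}

Regularized estimators are biased, so we also need a bound that applies to every estimator. Let $\mathcal Y(r,L)$ be the set of tuples with $\rank Y\le r$ and $0\prec T_k\preceq LI$ for all $k$.

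\begin{theorem}\label{th:lower}
For all $n,p,K\ge1$, $1\le r\le\min\{K,l\}$, $L>0$ and every estimator $\widehat Y$, there is $Y\in\mathcal Y(r,L)$ with $\lmin\ge L/2$ such that
\[
\E\norm{\widehat Y-Y}_F^2\ge cL^2\min\Big\{\frac{r(K+l)}n,\;Kp\Big\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\section{Stabilized JICE Algorithm}\label{sec:alg}
\subsection{The Basic Algorithm}
For a tuple $Y'=[T_1',\dots,T_K']$ of positive definite matrices let
\[
f_\tau(Y')=\sum_{k=1}^K\big[\Tr(S_kT_k')-\log\det T_k'\big]+\tau\norm{Y'}_*,\qquad\tau>0 .
\]
JICE minimizes $f_\tau$; the parameter $\eta$ of \cite{SW} equals $\tau/K$. The stabilized estimator is
\begin{equation}\label{sjice}
\widehat Y=\argmin_{Y'}\Big\{f_\tau(Y')+r\tau^2\max_k\norm{T_k'}_2^2\Big\}.
\end{equation}
If a bound $L\ge\lmax$ is known, for instance from a noise floor, one may instead use
\begin{equation}\label{cjice}
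\widehat Y^{L}=\argmin_{Y':\ T_k'\preceq LI\ \forall k}f_\tau(Y'),
\end{equation}
which does not involve $r$. JICE is the case $L=\infty$. Spectral side constraints of this kind are a familiar way to restore curvature in graphical models \cite{LW}. The penalty in (\ref{sjice}) achieves this without any spectral information. Both targets are strictly convex and have compact sublevel sets, so the solutions exist and are unique for every $n$.

\subsection{Upper Performance Bound}
\begin{theorem}\label{th:convex}
Let $n\ge1$, $\rank Y\le r$ and $\tau\ge\norm{S-Q}_2$. Then
\[
\norm{\widehat Y-Y}_F\le4\sqrt{2r}\,\lmax^2\tau .
\]
Moreover, for every $L\in[\lmax,\infty]$,
\begin{equation}\label{post}
\norm{\widehat Y^L-Y}_F\le2\sqrt{2r}\,\lmax\,\tau\max_k\norm{\widehat T_k^L}_2 .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:convex}.\end{proof}
The statement is deterministic and does not use Gaussianity. For $L=\infty$, (\ref{post}) is an a posteriori guarantee for the original JICE at any sample size.

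\subsection{Regularization Parameter Choice}
The next lemma is a version of \cite[Lemma 2]{SW} with an adjustable confidence level.
\begin{lemma}\label{lem:noise}
For all $n,p,K\ge1$ and $t\ge1$, with probability at least $1-2e^{-t\sqrt l}$,
\begin{equation}\label{tau}
\norm{S-Q}_2\le\frac{C_1t}{\lmin}\sqrt{\frac{K+l}n}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:convex}.\end{proof}

\begin{corollary}\label{cor:convex}
If $\tau$ equals the right-hand side of (\ref{tau}), then for every $n\ge1$, with probability at least $1-2e^{-t\sqrt l}$,
\[
\norm{\widehat Y-Y}_F^2\le Ct^2\kappa^2\lmax^2\,\frac{r(K+l)}n .
\]
\end{corollary}
For bounded $\kappa$ this is the order in Theorem~\ref{th:lower}, except when $r(K+l)/n>Kp$. In that range the zero estimator is already optimal in order.

\subsection{Necessity of the Stabilization}
The proof of (\ref{old}) in \cite{SW} bounds the Hessian on a set where the largest eigenvalues of the candidates are controlled. It does not show that the minimizer lies in this set, and the conclusion is in fact false.

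\begin{theorem}\label{th:counter}
Let $j,m$ be integers with $1\le j\le p/8$ and $1\le m\le K/8$. There is a tuple $Y$ of rank $3$, consisting of diagonal matrices with spectra in $[2/3,4/3]$, such that for every $n\ge1$, with probability at least $1-e^{-nmj/2}$,
\[
\norm{\widehat Y_{\rm JICE}-Y}_F^2\ge c\min\{mp,Kj\}\qquad\text{for all }\tau\ge48\sqrt{mj}.
\]
The same holds if JICE is defined with the unweighted half-vectorization.
\end{theorem}
\begin{proof}See Appendix~\ref{app:counter}.\end{proof}

Take $K=p^2$, $n=4p$, $j=1$, $m=p$ and $\tau=C\sqrt p$ with $C$ large. By Lemma~\ref{lem:noise}, the hypotheses of (\ref{old}) hold with probability tending to one as $p\to\infty$. That bound would give a squared error $O(p)$. The actual squared error of JICE is at least $cp^2$, whereas that of (\ref{sjice}) is $O(p)$.

More generally, let $p$ be large, $K\ge\max\{l,np\}$ and $\tau\asymp\sqrt{K/n}$. Choosing $j\asymp\max\{1,\sqrt{p/n}\}$ and $m\asymp K/(nj)$ shows that the squared error of JICE can exceed the optimal order by a factor $\min\{p,\sqrt{np}\}$.

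\subsection{Bias Removal}
In \cite{SW} the shrinkage bias is reduced by refitting each group inside the learned subspace, and simulations place the result near the $\mathbf{CRB}$. We prove a guarantee of this type after adding sample splitting and one Fisher scoring step. The scoring step is Le Cam's classical device \cite[Sec.~5.7]{vdV}; see \cite{CFMY} for debiasing in matrix completion.

Suppose that $r$ and numbers $0<a\le\lmin$ and $b\ge\lmax$ are known. Divide each group into parts of sizes $m$, $m$ and $n-2m$, where $m=\lceil n^{3/4}\rceil$. Let $S^{(1)},S^{(2)},S^{(3)}$ be the corresponding tuples of sample covariances.
\begin{enumerate}
\item Solve (\ref{sjice}) for $S^{(1)}$ with $\tau=2C_1a^{-1}\log n\,\sqrt{(K+l)/m}$. Let $\cL$ be the span of the $r$ leading left singular vectors of the solution.
\item For each $k$, let $\bar T_k$ minimize $\Tr(S_k^{(2)}T)-\log\det T$ over $T\in\cL$ with $\frac a2I\preceq T\preceq2bI$. If there is no such $T$, output $aI$ for every group and stop.
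\item Let $\bar Y=[\bar T_k]$ and $\bar Q=[\bar T_k^{-1}]$, and let $\bar{\mathcal V}$ be an $r$ dimensional space containing the rows of $\bar Y$. Define $\bar\cP,\bar\cH,\bar\cC$ by (\ref{ops}) with $\cL,\bar{\mathcal V},\bar Q$ in place of $\mathcal U,\mathcal V,Q$. Compute $\bar Y-\bar\cC(S^{(3)}-\bar Q)$, clip all eigenvalues to $[a,b]$, and call the result $\widehat Y_{\rm BR}$.
\end{enumerate}

\begin{theorem}\label{th:crb}
Let $K\ge l$ and $\rank Y=r$. Suppose that, for some $\mu$,
\begin{equation}\label{reg}
\sigma_r^2(Y)\ge K/\mu,\qquad\max_k\norm{P_{\mathcal V}e_k}^2\le\mu/K .
\end{equation}
There are $n_0$ and $C_*$, depending only on $r,a,b,\mu$, such that for all $n\ge n_0$
\[
\E\norm{\widehat Y_{\rm BR}-Y}_F^2\le\big(1+C_*n^{-1/4}\big)\Tr(\mathbf{CRB}).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:crb}.\end{proof}
Condition (\ref{reg}) says that every direction of the subspace has a nonvanishing average amplitude and that no single group dominates. Neither $n_0$ nor $C_*$ depends on $p$ or $K$, so $n$ may grow arbitrarily slowly compared with $p$.

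\section{Ill-Conditioned Models}\label{sec:ill}
It remains to remove the factor $\kappa^2$ from Corollary~\ref{cor:convex}, without (\ref{reg}) and for every $n$. For positive definite $T,T'$, with $\mu_i$ the eigenvalues of $T^{-1}T'$, put
\[
h^2(T',T)=\norm{(T'+T)^{-1/2}(T'-T)(T'+T)^{-1/2}}_F^2=\sum_i\Big(\frac{\mu_i-1}{\mu_i+1}\Big)^2 .
\]
Let $h^2(Y',Y)=\sum_kh^2(T_k',T_k)$. This loss is invariant under linear changes of coordinates.

We compare two positive definite tuples by the derivative of the negative log-likelihood at their midpoint,
\[
\Psi(Y',Y'')=n\sum_{k=1}^K\big\langle S_k-2(T_k'+T_k'')^{-1},\;T_k'-T_k''\big\rangle=-\Psi(Y'',Y').
\]
With the penalty $\pi(Y')=C_0(K+l)\rank Y'$, set
\[
\Upsilon(Y')=\sup_{Y''}\big\{\Psi(Y',Y'')+\pi(Y')-\pi(Y'')\big\}\ge0 .
\]
Let $\widetilde Y$ be a measurably chosen positive definite tuple with $\Upsilon(\widetilde Y)\le\inf\Upsilon+1$. It uses no knowledge of $r$, $\lmax$ or $\lmin$. The idea of minimizing the worst outcome of penalized antisymmetric midpoint tests comes from the $\rho$-estimators of Baraud, Birg\'e and Sart \cite{BBS}. Our statistic and its analysis differ from theirs.

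\begin{theorem}\label{th:free}
There are absolute constants $C_0,C_2$ with the following property. Let $n,p,K\ge1$, $\rank Y\le r$ and $u\ge0$, and put
\[
\epsilon=\min\Big\{C_2\frac{r(K+l)+u}n,\;Kp\Big\}.
\]
Let $\widehat L$ be the $(\lfloor4\epsilon\rfloor+1)$-th largest of the $Kp$ eigenvalues of $\widetilde T_1,\dots,\widetilde T_K$, or $0$ if $\lfloor4\epsilon\rfloor\ge Kp$. Then with probability at least $1-e^{-u}$,
\begin{align}
h^2(\widetilde Y,Y)&\le\epsilon,\label{free1}\\
\norm{\widetilde Y\wedge L-Y}_F&\le8L\sqrt\epsilon\qquad\text{for all }L\ge\lmax,\label{free2}\\
\norm{\widetilde Y\wedge\widehat L-Y}_F&\le30\,\lmax\sqrt\epsilon .\label{free3}
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:free}.\end{proof}
Thus either a bound on $\lmax$ or a bound on $r$ suffices for the Frobenius guarantee. Integrating (\ref{free2}) over $u$ and using Theorem~\ref{th:lower} gives the minimax rate.

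\begin{corollary}
For all $n,p,K\ge1$, $1\le r\le\min\{K,l\}$ and $L>0$, up to absolute constants,
\[
\inf_{\widehat Y}\sup_{Y\in\mathcal Y(r,L)}\E\norm{\widehat Y-Y}_F^2\asymp L^2\min\Big\{\frac{r(K+l)}n,\;Kp\Big\}.
\]
\end{corollary}

\section{Conclusion}
A mutual linear structure of inverse covariances can be exploited at the optimal rate with any number of samples per group, and poor conditioning does not change this rate. JICE needs control of its largest eigenvalue to be optimal. With that control it is rate optimal for well-conditioned models, and in regular ones two further steps bring it to the Cram\'er--Rao bound. We do not know whether the rate of Theorem~\ref{th:free} can be reached in polynomial time when $n<p$ and $\kappa$ is unbounded. The absolute constants in that theorem are large and have not been optimized.

\appendices

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}
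We use Assouad's method. Consider first one $b\times b$ concentration matrix observed through $\nu$ samples. A uniformly random symmetric sign matrix $\Gamma$ satisfies $\E\norm\Gamma_2\le C\sqrt b$. Hence, for some $C'\ge1$, at least three quarters of these matrices obey $\norm\Gamma_2\le C'\sqrt b$. Call them admissible, and take the uniform prior on
\[
T=\tfrac{3L}4(I+\delta\Gamma),\qquad\Gamma\text{ admissible},\qquad
\delta=\frac1{8C'\sqrt{\max\{\nu,b\}}} .
\]
Since $\norm{\delta\Gamma}_2\le1/8$, these matrices have spectra in $[L/2,L]$.

Fix $i\le j$ and pair the sign matrices that differ only at $(i,j)$ and $(j,i)$. In at least half of the pairs both members are admissible. For such a pair the two Kullback--Leibler divergences sum to
\[
\tfrac\nu2\Tr\big(T^{-1}(T-T')T'^{-1}(T-T')\big)\le\tfrac\nu2\,(8/7)^2\,8\delta^2<\tfrac1{10}.
\]
The total variation distance is therefore below $1/2$, while the $(i,j)$ entries differ by $3L\delta/2$. By the two-point inequality, the Bayes risk for this entry is at least $cL^2\delta^2$. Summing over entries gives a Bayes risk of at least $cL^2\min\{b^2/\nu,b\}$.

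Now let the $T_k$ be block diagonal, built from unknown blocks with independent priors of this form. A block that occurs $m$ times is observed through $nm$ samples, and its loss is counted $m$ times. The other data are independent of it. Its contribution to the Bayes risk is thus at least $cL^2\min\{b^2/n,mb\}$, and the contributions add. We use three designs, each of rank at most $r$.
\begin{itemize}
\item Divide the groups into $r$ classes of size at least $K/(2r)$, with one unknown $p\times p$ matrix per class. The risk is at least $cL^2\min\{rp^2/n,Kp\}$.
\item If $r\le p$, divide the coordinates into $r$ nonempty sets. Let each $T_k$ be diagonal, with its own unknown value on each set. The risk is at least $cL^2rK/n$.
\item If $r>p$, put $b=\lfloor r/p\rfloor\le p$. Give each $T_k$ its own $\lfloor p/b\rfloor$ unknown blocks of size $b$, and set the remaining diagonal entries to $L$. These matrices lie in a space of dimension at most $pb\le r$. The risk is at least $cL^2\min\{rK/n,Kp\}$.
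\end{itemize}
The larger of the two applicable bounds proves the theorem. \hfill$\square$

\section{Proofs of Theorem \ref{th:convex} and Lemma \ref{lem:noise}}\label{app:convex}
We use a standard decomposition \cite{RFP,NW}, which also appears in \cite{SW}. Let $\mathcal U,\mathcal V$ be the column and row spaces of $Y$. For any $\Delta$, put $\Delta''=P_{\mathcal U}^\perp\Delta P_{\mathcal V}^\perp$ and $\Delta'=\Delta-\Delta''$. Then $\rank\Delta'\le2r$, $\norm{\Delta'}_F\le\norm\Delta_F$ and $\norm{Y+\Delta''}_*=\norm Y_*+\norm{\Delta''}_*$. The triangle inequality gives
\begin{equation}\label{decomp}
\norm Y_*-\norm{Y+\Delta}_*+\norm\Delta_*\le2\norm{\Delta'}_*\le2\sqrt{2r}\norm\Delta_F .
\end{equation}
Also, for $T,T'\succ0$,
\begin{equation}\label{mono}
\ip{T^{-1}-T'^{-1}}{T'-T}=\norm{T'^{-1/2}(T'-T)T^{-1/2}}_F^2\ge\frac{\norm{T'-T}_F^2}{\norm T_2\norm{T'}_2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:convex}]
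Let $\Delta=\widehat Y-Y$, $\widehat Q=[\widehat T_k^{-1}]$ and $\widehat\lambda=\max_k\norm{\widehat T_k}_2$. The smooth part of the target has gradient $S-\widehat Q$ at $\widehat Y$. Optimality and convexity of the penalties give
\[
\ip{S-\widehat Q}\Delta\le\tau\big(\norm Y_*-\norm{\widehat Y}_*\big)+r\tau^2(\lmax^2-\widehat\lambda^2).
\]
Add $\ip{Q-S}\Delta\le\tau\norm\Delta_*$ and apply (\ref{decomp}) and (\ref{mono}):
\begin{equation}\label{basic}
\frac{\norm\Delta_F^2}{\lmax\,\widehat\lambda}\le2\sqrt{2r}\,\tau\norm\Delta_F+r\tau^2(\lmax^2-\widehat\lambda^2).
\end{equation}
Write $\norm\Delta_F=x\sqrt{2r}\,\lmax^2\tau$ and $\widehat\lambda=y\lmax$. Then (\ref{basic}) reads $2x^2\le4xy+y-y^3$, so
\[
2(x-y)^2\le y\big(2-(y-1)^2\big)\le2y .
\]
Hence $y\le1+\sqrt2$ and $x\le y+\sqrt y<4$.

In (\ref{cjice}) the true $Y$ is feasible, so (\ref{basic}) holds for $\widehat Y^L$ without its last term. This is (\ref{post}).
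\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
We use the following case of \cite[Theorem 2]{ALPT}. Let $\xi_1,\dots,\xi_N\in\R^l$ be independent, $N\ge l$, and suppose that $\E\exp(|\ip{\xi_k}A|/\psi)\le2$ for all $k$ and all unit $A$, where $\psi\ge1$. Then for $t\ge1$, with probability at least $1-e^{-t\sqrt l}$,
\[
\norm{[\xi_1,\dots,\xi_N]}_2\le C\psi t\sqrt N+6\max_k\norm{\xi_k}.
\]
Take $\xi_k=\lmin\sqrt n\,(S_k-Q_k)$ and append $l$ zero columns. For unit $A$, the variable $\ip{\xi_k}A$ is a centered quadratic form in standard normal variables, whose matrix has Frobenius norm at most one. Hence $\psi\le C$.

Next, $\norm{\xi_k}\le\sqrt n\norm{W-I}_F$, where $W=XX^T/n$ and $X$ is a standard Gaussian $p\times n$ matrix. Put $\rho=\sqrt p+x$. With probability at least $1-2e^{-x^2/2}$, we have $\sigma_1(X)\le\sqrt n+\rho$ and, if $n\ge p$, $\sigma_p(X)\ge\sqrt n-\rho$ \cite[Theorem II.13]{DS}. If $n\ge\rho^2$, this gives $\norm{W-I}_2\le3\rho/\sqrt n$. If $n<\rho^2$, it gives $\norm W_F\le\sqrt n\norm W_2\le4\rho^2/\sqrt n$, and also $\sqrt{np}\le\rho^2$. In both cases $\norm{\xi_k}\le5\rho^2$.

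Choose $x^2=2(t\sqrt l+\log2K)$. A union bound gives $\max_k\norm{\xi_k}\le Ct\sqrt{K+l}$ with probability at least $1-e^{-t\sqrt l}$.
\end{proof}

\section{Proof of Theorem \ref{th:counter}}\label{app:counter}
We construct $Y$ so that, near $Y$, the optimality condition of JICE would force some fitted variances to be negative.

\emph{Construction.} Let $F_0=I/\sqrt p$ and $F_1=\diag(I_j,-I_j,0)/\sqrt{2j}$. Let $F_2$ be diagonal, traceless and of unit Frobenius norm, with zeros in the first $2j$ positions and entries at most $\sqrt{2/p}$ in absolute value.

In $\R^K$, let $w_0$ be the normalized all-ones vector and $v$ the normalized indicator of $\{1,\dots,m\}$. Put $\rho=\sqrt{m/K}$ and $w_1=(v-\rho w_0)/\sqrt{1-\rho^2}$. The entries of $w_1$ are at most $1/\sqrt m$ in absolute value. Let $w_2\perp w_0$ be a unit vector that vanishes on $\{1,\dots,m\}$, with entries at most $\sqrt{2/K}$ in absolute value. Both $F_2$ and $w_2$ can be obtained from balanced sign patterns, because $p-2j-1\ge p/2$ and $K-m-1\ge K/2$. The two triples are orthonormal.

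With $\beta=\frac18\sqrt{\min\{mp,Kj\}}$ define
\[
Y=\sqrt{Kp}\,F_0w_0^T+\beta\,[F_1,F_2]\begin{pmatrix}0&1\\1&1\end{pmatrix}[w_1,w_2]^T .
\]
Then $T_k=I+\beta w_{2,k}F_1+\beta(w_{1,k}+w_{2,k})F_2$. The two perturbations have disjoint supports and spectral norms at most $1/8$ and $3\sqrt2/16$. The spectra therefore lie in $[2/3,4/3]$.

The displayed $2\times2$ matrix has eigenvalues $(1\pm\sqrt5)/2$ and polar factor $\frac1{\sqrt5}\left(\begin{smallmatrix}-1&2\\2&1\end{smallmatrix}\right)$. So the thin singular value decomposition $Y=U\Sigma V^T$ has three terms, $\sigma_3\ge\beta/2$, the vector $v$ lies in the range of $V$, and
\[
UV^Tv=\rho F_0+\sqrt{1-\rho^2}\,(2F_2-F_1)/\sqrt5 .
\]
For the unit norm matrix $E=\diag(I_j,0)/\sqrt j$ it follows that
\begin{equation}\label{neg}
\ip E{UV^Tv}=\sqrt{\frac{mj}{Kp}}-\sqrt{\frac{1-\rho^2}{10}}\le\frac18-\sqrt{\frac7{80}}<-\frac16 .
\end{equation}

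\emph{The optimality condition.} Write $\widehat Y$ for the JICE solution. It satisfies $\widehat T_k^{-1}-S_k=\tau G_k$, where $G=[G_k]$ obeys $\norm G_2\le1$ and $\ip G{\widehat Y}=\norm{\widehat Y}_*$. Since $\widehat T_k^{-1}\succ0$,
\[
\tau\ip E{Gv}\ge-\frac1{\sqrt{mj}}\sum_{k\le m}\sum_{i\le j}(S_k)_{ii}.
\]
The coordinates involved are independent and have variance one, so the double sum has the law of $\chi^2_{nmj}/n$. It is at most $4mj$ with probability at least $1-e^{-nmj/2}$. On this event $\ip E{Gv}\ge-1/12$ for every $\tau\ge48\sqrt{mj}$. Comparing with (\ref{neg}) and using $v=VV^Tv$, we get $\norm{GV-U}_F\ge1/12$.

For the columns $U_i,V_i$ of $U,V$ we have $\norm{GV_i-U_i}^2\le2(1-U_i^TGV_i)$. With $\Delta=\widehat Y-Y$, inequality (\ref{decomp}) now gives
\[
\frac{\sigma_3}2\norm{GV-U}_F^2\le\norm Y_*-\ip GY=\norm Y_*-\norm{\widehat Y}_*+\ip G\Delta\le2\sqrt6\norm\Delta_F .
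\]
Hence $\norm\Delta_F\ge c\beta$. Only diagonal entries of the optimality condition were used, and $Y$ consists of diagonal matrices. The argument therefore applies to the unweighted half-vectorization as well. \hfill$\square$

\section{Proof of Theorem \ref{th:crb}}\label{app:crb}
In this appendix $C$ may depend on $r,a,b,\mu$. Put $\varepsilon=(\log n)^2/m$.

\emph{First stage.} By Lemma~\ref{lem:noise} with $t=2\log n$, we have $\tau\ge\norm{S^{(1)}-Q}_2$ outside an event of probability $2n^{-2\sqrt l}$. The final loss never exceeds $b^2Kp$, so this event contributes at most $CK/n^2$ to the risk. From now on we condition on a first subsample outside this event.

By Theorem~\ref{th:convex}, the first-stage solution $\check Y$ satisfies $\norm{\check Y-Y}_F^2\le CK\varepsilon$. The Eckart--Young theorem gives $\norm{P_\cL^\perp\check Y}_F\le\norm{\check Y-Y}_F$, and hence $\norm{P_\cL^\perp Y}_F^2\le CK\varepsilon$. Since $T_k=YP_{\mathcal V}e_k$, condition (\ref{reg}) shows that $T_k^\circ=P_\cL T_k$ satisfies $\norm{T_k^\circ-T_k}_F^2\le C\varepsilon$ for every $k$.

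\emph{Second stage.} For $n\ge n_0$, the matrix $T_k^\circ$ is feasible. Optimality gives $\ip{S_k^{(2)}-\bar T_k^{-1}}{\bar T_k-T_k^\circ}\le0$. Together with (\ref{mono}), this yields
\[
\norm{\bar T_k-T_k^\circ}_F\le4b^2\norm{P_\cL(S_k^{(2)}-(T_k^\circ)^{-1})}_F\le C\sqrt\varepsilon+C\norm{P_\cL(S_k^{(2)}-Q_k)}_F .
\]
The space $\cL$ is fixed and has dimension $r$, so the last norm has fourth moment at most $C/m^2$. Thus $\Delta=\bar Y-Y$ satisfies
\begin{equation}\label{fourth}
\E\norm{\Delta_k}_F^4\le C\varepsilon^2,\qquad k=1,\dots,K .
\end{equation}

\emph{Third stage, bias.} Clipping is the Euclidean projection onto a convex set that contains $Y$, so it suffices to treat the unclipped estimate. Given the first two subsamples, its bias is $\Delta-\bar\cC(Q-\bar Q)$. We have
\[
Q-\bar Q=\bar\cH\Delta+R,\qquad R_k=\bar Q_k\Delta_kQ_k\Delta_k\bar Q_k,
\]
and $\bar\cC\bar\cH\bar\cP=\bar\cP$. The bias therefore equals $(I-\bar\cC\bar\cH)(I-\bar\cP)\Delta-\bar\cC R$. From $Y=YY^\dagger Y$ we get
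\[
(I-\bar\cP)\Delta=-P_\cL^\perp YP_{\bar{\mathcal V}}^\perp=-P_\cL^\perp\Delta\,Y^\dagger\Delta P_{\bar{\mathcal V}}^\perp .
\]
The squared Frobenius norm of this matrix is at most $\mu\norm\Delta_F^4/K\le\mu\sum_k\norm{\Delta_k}_F^4$. The operators $\bar\cC,\bar\cH$ have norms at most $C$. By (\ref{fourth}), the expected squared bias is at most $CK\varepsilon^2$.

\emph{Third stage, variance.} The covariance operator of $S^{(3)}$ is $2\cH/(n-2m)$, so the conditional variance is $2\norm{\cH^{1/2}\bar\cC}_F^2/(n-2m)$. Write $\cC=(\cP\cH\cP+I-\cP)^{-1}-(I-\cP)$, and similarly for $\bar\cC$. The two inverses have norms at most $C$, whence
\[
\norm{\bar\cC-\cC}_F\le C\norm{\bar\cP-\cP}_F+C\norm{(\bar\cH-\cH)\cP}_F .
\]
We bound the two terms separately. Because $\dim\cL=\dim\mathcal U$,
\[
\norm{P_\cL-P_{\mathcal U}}_2=\norm{P_\cL^\perp YY^\dagger}_2\le\norm\Delta_F/\sigma_r(Y),
\]
and the same holds for the row spaces. The operator $\bar\cP-\cP$ has rank at most $4rK$, so $\norm{\bar\cP-\cP}_F\le C\norm\Delta_F$ by (\ref{reg}). The operator $\bar\cH-\cH$ is block diagonal, with $k$-th block of norm at most $C\norm{\Delta_k}_F$. The $k$-th diagonal block of $\cP$ has trace $r+(l-r)\norm{P_{\mathcal V}e_k}^2\le r+\mu$. Hence $\norm{(\bar\cH-\cH)\cP}_F\le C\norm\Delta_F$.

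Since $\norm{\cH^{1/2}\cC}_F^2=\Tr\cC$, we obtain $\norm{\cH^{1/2}\bar\cC}_F\le\sqrt{\Tr\cC}+C\norm\Delta_F$. Moreover, $\E\norm\Delta_F^2\le CK\varepsilon$, and $\Tr\cC\ge a^2K$ by (\ref{crb}). Altogether,
\[
\E\norm{\widehat Y_{\rm BR}-Y}_F^2\le\frac{2\Tr\cC}n\Big(1+C\frac mn+C\sqrt\varepsilon+Cn\varepsilon^2+\frac Cn\Big).
\]
Each correction term is $O(n^{-1/4})$. \hfill$\square$

\section{Proof of Theorem \ref{th:free}}\label{app:free}
The proof rests on a lower bound for Gaussian quadratic forms that is uniform over a polynomial family. It assumes no upper bound on the eigenvalues.

\begin{lemma}\label{lem:quad}
Let $A(\theta)$ be a symmetric $N\times N$ matrix whose entries are real polynomials of degree at most $2$ in $\theta\in\R^d$, $d\ge1$. Let $g\sim\mathcal N(0,I_N)$ and $u\ge0$. With probability at least $1-e^{-u}$, every $A=A(\theta)\succ-I$ satisfies
\[
g^TAg-2\Tr Z\ge\tfrac1{18}\norm Z_F^2-C_3(d+u),\qquad Z=A(2I+A)^{-1}.
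\]
\end{lemma}
We first deduce the theorem and then prove the lemma.

\begin{proof}[Proof of Theorem \ref{th:free}]
Stack the vectors $Q_k^{-1/2}x_k^i$ into $g\in\R^{nKp}$. For a candidate $Y'$, let $A$ be block diagonal with $n$ copies of each $Q_k^{1/2}T_k'Q_k^{1/2}-I$. Then
\[
\Psi(Y',Y)=g^TAg-2\Tr Z,\qquad\norm Z_F^2=nh^2(Y',Y).
\]
A candidate of rank $s$ is the product of an $l\times s$ and an $s\times K$ matrix, so $A$ is quadratic in $d=s(K+l)$ parameters. Apply Lemma~\ref{lem:quad} for each $s\ge1$ with $u+s$ in place of $u$, and set $C_0=2C_3$. With probability at least $1-e^{-u}$,
\[
\Psi(Y',Y)\ge\tfrac n{18}h^2(Y',Y)-\pi(Y')-C_3u\qquad\text{for all }Y'.
\]
By antisymmetry, $\Upsilon(Y)\le\pi(Y)+C_3u$. Taking $Y''=Y$ in the definition of $\Upsilon$ gives $\Upsilon(\widetilde Y)\ge\frac n{18}h^2(\widetilde Y,Y)-\pi(Y)-C_3u$. Therefore
\[
nh^2(\widetilde Y,Y)\le18\big(2\pi(Y)+2C_3u+1\big).
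\]
Since always $h^2\le Kp$, this proves (\ref{free1}).

If symmetric $M,M'$ have eigenpairs $(\alpha_i,v_i)$ and $(\alpha_j',v_j')$, then for any function $\phi$
\[
\norm{\phi(M)-\phi(M')}_F^2=\sum_{i,j}\big(\phi(\alpha_i)-\phi(\alpha_j')\big)^2(v_i^Tv_j')^2 .
\]
For $x,y\ge0$ we have $|x\wedge L-y\wedge L|\le4L^2|(x+L)^{-1}-(y+L)^{-1}|$. Consequently, for $T,T'\succ0$,
\[
\norm{T'\wedge L-T\wedge L}_F\le4L^2\norm{(T'+LI)^{-1}-(T+LI)^{-1}}_F\le8L\,h(T',T).
\]
The last step uses three facts that follow from the definition of $h$. First, $\norm{M'-M}_F\le\norm{M'+M}_2\,h(M',M)$. Second, inverting both arguments preserves $h$. Third, adding $LI$ to both arguments does not increase it. Summing the squares over $k$ gives (\ref{free2}).

Let $q=\lfloor4\epsilon\rfloor$. Each eigenvalue of $T_k^{-1}\widetilde T_k$ above $3$ contributes more than $1/4$ to $h^2$, so there are at most $q$ of them in total. The Courant--Fischer theorem gives $\widehat L\le3\lmax$. Clipping at $\widehat L$ instead of $3\lmax$ changes at most $q$ eigenvalues, each by at most $3\lmax$. By (\ref{free2}) with $L=3\lmax$, the error is at most $24\lmax\sqrt\epsilon+3\lmax\sqrt q$. This proves (\ref{free3}).
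\end{proof}

To prove Lemma~\ref{lem:quad}, we compress the family to a dimension $J$ that matches the size of $A\wedge3$, and apply the following statement there.

\begin{lemma}\label{lem:iso}
Let $M(\theta)$ be a symmetric $J\times J$ matrix whose entries are real polynomials of degree at most $3$ in $\theta\in\R^d$. Suppose that $\mathcal G=\{M(\theta)^{-1}:M(\theta)\succeq I/2\}$ is nonempty. If $e$ is uniform on the unit sphere and $0<\gamma\le1$, then
\[
\Pb\Big(\sup_{G\in\mathcal G}\big|e^TGe-\tfrac1J\Tr G\big|\ge\gamma\Big)\le D\exp\Big(2-\frac{\gamma^2J}{1100}\Big),\qquad D=3^d\binom{J+d}d^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:quad}]
For $A\succ-I$ put $B=A\wedge3$, so that $B\preceq A$ and $\norm B_2\le3$. For an integer $J$, let $\mathcal B_J$ be the open set of $g$ for which some $A=A(\theta)\succ-I$ satisfies
\begin{equation}\label{bad}
\norm B_F^2\le J,\qquad g^TAg<\Tr B-J/18 .
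\end{equation}
Steps 1--3 show that
\begin{equation}\label{badprob}
\Pb(g\in\mathcal B_J)\le e^{-cJ}\qquad\text{for }J\ge Cd .
\end{equation}
Set $s_0=10^{-6}$ and $\gamma=s_0/36$, and assume $J\ge144/s_0$.

\emph{Step 1: compression.} Let $\Omega=[g,\Omega']$, where $\Omega'$ is an independent standard Gaussian $N\times(J-1)$ matrix. Let $F(\Omega,e)$ be the supremum in Lemma~\ref{lem:iso} for the family
\[
M(\theta,\alpha,\beta)=\alpha I+\beta\,\Omega^TA(\theta)\Omega .
\]
This family has $d+2$ parameters and degree at most $3$. The function $F$ is semialgebraic, hence measurable. For orthogonal $O$ we have $F(\Omega O,e_1)=F(\Omega,Oe_1)$, and $\Omega O$ has the law of $\Omega$. Take $O$ Haar distributed and independent of $\Omega$, and apply Lemma~\ref{lem:iso} conditionally on $\Omega$:
\begin{equation}\label{rot}
\Pb\big(F(\Omega,e_1)\ge\gamma\big)\le3^{d+2}\binom{J+d+2}{d+2}^2\exp\Big(2-\frac{\gamma^2J}{1100}\Big).
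\end{equation}

\emph{Step 2: the added columns.} Fix $g\in\mathcal B_J$ and a matrix $A$ satisfying (\ref{bad}). This matrix does not depend on $\Omega'$. Define
\[
H=\frac{\Omega^TA\Omega-(\Tr B)I}J=\begin{pmatrix}H_{11}&w^T\\w&H'\end{pmatrix},\qquad
R=\frac{\Omega'^TB\Omega'-(\Tr B)I}J .
\]
Then $H_{11}<-1/18$ and $H'\succeq R$. A standard Gaussian vector $\xi$ obeys \cite[Example 2.12]{BLM}
\[
\Pb\big(|\xi^TB\xi-\Tr B|>2\norm B_F\sqrt x+2\norm B_2x\big)\le2e^{-x}.
\]
Apply this with $x=4J$ on a $1/4$-net of the unit sphere with at most $9^J$ points. It gives $\norm R_2\le56$ with probability at least $3/4$. Also, $\Tr R$ has mean zero and variance at most $2$, so $\Tr R\ge-3$ with probability at least $7/9$. Both bounds hold with probability at least $1/2$, and we assume them in the next step.

\emph{Step 3: an anisotropic resolvent.} Let $s$ be the largest number in $(0,s_0]$ with $I+sH\succeq I/2$, and let $G=(I+sH)^{-1}$. This $G$ belongs to the family of Step~1. By interlacing, $\lambda_i(H)\ge\lambda_i(H')\ge\lambda_i(R)$ for $i<J$, and the remaining eigenvalue of $G$ is at most $2$. Using $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, we find
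\[
\frac{\Tr G}J\le\frac{2+(J-1)+3s_0}J+2(56s_0)^2\le1+\gamma .
\]

If $s=s_0$, then $G_{11}\ge(1+s_0H_{11})^{-1}\ge1+2\gamma$.

If $s<s_0$, then $I/2+sH$ is positive semidefinite and singular. Its lower block satisfies $I/2+sH'\succeq I/4$, so the Schur complement of that block vanishes:
\[
\zeta:=s^2w^T(I/2+sH')^{-1}w=\tfrac12+sH_{11}\le\tfrac12 .
\]
Since $I+sH'\preceq3(I/2+sH')$,
\[
\frac1{G_{11}}=1+sH_{11}-s^2w^T(I+sH')^{-1}w\le\frac12+\zeta-\frac\zeta3\le\frac56 .
\]

In both cases $G_{11}-\Tr G/J\ge\gamma$. By Fubini's theorem, $\Pb(g\in\mathcal B_J)$ is at most twice the right-hand side of (\ref{rot}). For $J\ge d$ the logarithm of the prefactor there is at most $Cd\log(2J/d)$. This is less than $\gamma^2J/4400$ once $J/d$ exceeds an absolute constant, and (\ref{badprob}) follows.

\emph{Step 4: all scales.} By (\ref{badprob}) there is a positive integer $J_0\le C(d+u)$ such that, with probability at least $1-e^{-u}$, the vector $g$ lies in no $\mathcal B_J$ with $J\ge J_0$. Given $A$, take $J=\max\{J_0,\lceil\norm B_F^2\rceil\}\le J_0+\norm B_F^2$. Then
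\[
g^TAg\ge\Tr B-\big(J_0+\norm B_F^2\big)/18 .
\]
For a scalar $a>-1$, the numbers $b=\min\{a,3\}$ and $z=a/(2+a)$ satisfy $|z|\le|b|$ and $b-2z\ge b^2/9$. Indeed, $b-2z=a^2/(2+a)$ when $a\le3$, and $b-2z>1$ when $a>3$. Applying this to the eigenvalues of $A$ gives $g^TAg-2\Tr Z\ge(\norm Z_F^2-J_0)/18$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:iso}]
We replace the supremum by a sum over Fekete points, whose number is the dimension of a space of polynomials. This is a classical device of approximation theory; a related use of polynomial dimension counts in convex geometry is due to Barvinok \cite{barvinok}. We need two facts from algebraic geometry.
\begin{itemize}
\item \emph{Multihomogeneous B\'ezout bound} \cite{MS}: Consider $d+J$ polynomial equations on $\mathbb C^d\times\mathbb C^J$, where the $i$-th has degrees at most $(a_i,b_i)$ in the two groups of variables. The number of isolated solutions is at most the coefficient of $s^dt^J$ in $\prod_i(a_is+b_it)$.
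\item \emph{Chardin's bound} \cite{chardin} (see also \cite{sombra}): On an irreducible complex variety of dimension $d$ and degree $\delta$, the polynomials of degree at most $m\ge1$ span a space of functions of dimension at most $\delta\binom{m+d}d$.
\end{itemize}

Fix $v\in\R^J$. Let $\mathcal X\subset\mathbb C^{d+J}$ be the Zariski closure of the graph of $\theta\mapsto M(\theta)^{-1}v$ over $\{\det M\ne0\}$. It is irreducible of dimension $d$, and its part on which $\det M=0$ has smaller dimension. A generic affine subspace of codimension $d$ therefore meets $\mathcal X$ in $\deg\mathcal X$ points, all with $\det M\neq0$. These points are isolated solutions of the $J$ equations $M(\theta)y=v$ together with $d$ affine equations. Every equation has degrees at most $(3,1)$ in $(\theta,y)$, so $\deg\mathcal X\le3^d\binom{J+d}d$.

Let $m$ be even, $2\le m\le J$. Let $\mathcal K$ be the closure of $\{Gv:G\in\mathcal G\}$, a compact subset of the ball of radius $2\norm v$. By Chardin's bound, the real polynomials in $y$ of degree at most $m$, restricted to $\mathcal K$, form a space of dimension $D'\le D$. Choose a basis $\phi_i$ and points $y_1,\dots,y_{D'}\in\mathcal K$ that maximize $|\det(\phi_i(y_j))|$. By Cramer's rule, $\sup_{\mathcal K}|\phi|\le\sum_j|\phi(y_j)|$ for every $\phi$ in this space. Apply this to $\phi(y)=(\omega^Ty)^m$, with $\omega$ a standard Gaussian vector:
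\begin{equation}\label{fekete}
\E_\omega\sup_{G\in\mathcal G}(\omega^TGv)^m\le D\big(2\sqrt m\,\norm v\big)^m .
\end{equation}

Let $\xi,\xi'$ be independent standard Gaussian vectors in $\R^J$. Then $\omega=(\xi-\xi')/\sqrt2$ and $v=(\xi+\xi')/\sqrt2$ are independent and standard, and $\xi^TG\xi-\xi'^TG\xi'=2\omega^TGv$. Jensen's inequality, (\ref{fekete}) and $\E\norm v^m\le(2J)^{m/2}$ give
\[
\Big\|\sup_{G\in\mathcal G}|\xi^TG\xi-\Tr G|\Big\|_{L^m}\le4D^{1/m}\sqrt{2mJ}.
\]
The same symmetrization for the single matrix $I$ gives $\big\|\,\norm\xi^2-J\big\|_{L^m}\le2\sqrt{2mJ}$. For $e=\xi/\norm\xi$,
\[
e^TGe-\frac{\Tr G}J=\frac{\xi^TG\xi-\Tr G}J+\Big(1-\frac{\norm\xi^2}J\Big)e^TGe,\qquad0\le e^TGe\le2 .
\]
The supremum in the lemma thus has $L^m$ norm at most $12D^{1/m}\sqrt{m/J}$. Take $m$ to be the largest even integer not exceeding $\gamma^2J/1100$. If $m=0$, the claim is trivial. Otherwise Markov's inequality bounds the probability by $D\exp(-m)\le D\exp(2-\gamma^2J/1100)$.
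\end{proof}

\end{document}
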